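# Safe Screening of Almost All Non-Support Vectors Before Any Training, for Matérn Kernel SVMs on Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, for Matérn kernels, almost every instance of a large noisy training set can be certified as a support vector (SV) or a non-SV before any SVM is trained. Fix the dimension $d\ge2$ and the Sobolev order $s>d/2$ of the kernel; the Laplace kernel is included. We give a screening rule that uses only label counts and quadratic programs of bounded size, and takes $n\,\mathrm{polylog}\,n$ arithmetic operations. Its verdicts are safe on every training set. They hold simultaneously for all regularization parameters $1/n\ll C\ll n^{2s/d-1}$ and all bandwidths in a bounded range, with or without a bias term. On i.i.d. data whose class densities are almost everywhere positive, continuous and distinct, the expected fraction of undecided instances can be made arbitrarily small as $n\to\infty$. In this setting the set of SVs is therefore independent of the hyperparameters, up to $o(n)$ instances. The results are asymptotic, and the constants are large.

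## 1. Introduction

Model selection for the support vector machine (SVM) requires training many classifiers on the same data. Ogawa et al. (2013) observed that some non-SVs can be removed safely for a whole interval of regularization parameters, given an optimal solution at one end and a feasible solution at the other. They found that their rule removed few instances with the Gaussian kernel, and asked which kernels admit screening and how to handle a bias term. Later rules enclose the solution in smaller regions, built from nearby solutions or from duality gaps (Wang et al., 2014; Ogawa et al., 2014; Zimmert et al., 2015; Shibagaki et al., 2016). Their power depends on having an accurate solution at hand, so they are rebuilt as the hyperparameters change.

Ideally, a rule would be run once, need no trained classifier, and find every non-SV of every model under consideration. In the worst case this is too much to expect, since the SV set can change exponentially often along the path (Gärtner et al., 2012).

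Our main result is that this ideal is asymptotically attained for Matérn kernels on noisy i.i.d. data in fixed dimension $d\ge2$. We construct a rule that is safe on a large region of hyperparameters (Theorem 1) and decides all but an arbitrarily small fraction of the instances (Theorem 2). It follows that only $o(n)$ instances change their status in this region (Corollary 3). On the same data, ball and dome rules remove only $o(n)$ non-SVs when their radius is $\gg Cn^{1-2s/d}$ (Proposition 4).

The closest results on kernel SVs concern their number. Steinwart (2003; 2004) proved that twice the Bayes risk is an asymptotic lower bound on their fraction, attained by the Gaussian kernel under suitable conditions. Paccolat et al. (2020) gave scaling arguments for the SVs of hard-margin classifiers with rough kernels on noiseless data. Selecting instances from the labels of their neighbors is a known heuristic (Shin & Cho, 2007), but it is not safe.

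## 2. Problem Setup

Let $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,n$, be the training set. Throughout, $d\ge2$ and $s>d/2$ are fixed, so $s>1$. Let $K$ be the function with Fourier transform $(1+|\xi|^2)^{-s}$, and put $K_\gamma(x,x')=K(\gamma(x-x'))$. Up to a constant factor, this is the Matérn kernel of smoothness $s-d/2$. The Laplace kernel has $s=(d+1)/2$. The RKHS norm of $f$ is $\|f(\cdot/\gamma)\|_s$, where $\|\cdot\|_t$ denotes the norm of $H^t(\mathbb R^d)$.

The SVM solves

$$\min_{f,b}\ \tfrac12\|f(\cdot/\gamma)\|_s^2+C\sum_i[1-y_i(f(x_i)+b)]_+,\tag{1}$$

where $b$ is either free or fixed at zero. We call $y_i(f(x_i)+b)$ the margin of $i$. Any primal optimum and any dual optimum $\alpha\in[0,C]^n$ satisfy $f=\sum_i\alpha_iy_iK_\gamma(x_i,\cdot)$ and

$$\text{margin}>1\Rightarrow\alpha_i=0,\qquad \text{margin}<1\Rightarrow\alpha_i=C.\tag{2}$$

An instance is a *non-SV* if $\alpha_i=0$ in every dual optimum, and an *SV* if $\alpha_i>0$ in every dual optimum. When the inputs are distinct, the dual optimum is unique.

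We use the standard leave-one-out test. Suppose that every optimum of (1) *without* instance $i$ gives $i$ a margin above 1. Then the problems with and without $i$ have the same optima, and $i$ is a non-SV. If every such optimum gives $i$ a margin below 1, then $i$ is an SV. Indeed, $\alpha_i=0$ would make an optimum of the full problem optimal without $i$, with margin at least 1.

## 3. Screening Without a Reference Solution

**Basic idea.** Consider a region where both labels occur and $+1$ is the majority. There the decision function is very close to 1, so the minority instances have $\alpha_j=C$. The majority instances must cancel their effect as well as possible. After division by $C$, this cancellation problem no longer involves $C$. It takes place at the scale of the spacing between inputs, where Matérn kernels of all bandwidths have the same singularity. We solve it in a small window and certify that the rest of the data cannot change the answer.

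**The rule.** The rule has one parameter $m$, a power of two. It covers the hyperparameter region

$$\mathcal H_m=\{(C,\gamma):\ m^{18s}\le Cn\le m^{-18s}n^{2s/d},\ \ 1/m\le\gamma\le m\}.$$

Put

$$\tau=\tfrac12\min\{1,s-d/2\},\qquad\beta=\tau/10,\qquad G_\kappa(z)=\kappa^{d-2s}K(\kappa z).$$

A *scale* is a power of two $L\ge1$. Let $Q_L=[-L,L)^d$. The *$(L,k)$-cells* are the $k^d$ congruent half-open cubes that tile $Q_{2L}$. A set $q$ of volume $|q|$, containing $n_+$ positive and $n_-$ negative points, is *$p$-balanced* if

$$n_-\ge p|q|,\qquad n_+-n_-\ge p|q|,\qquad n_++n_-\le|q|/p .$$

This property is preserved under disjoint unions.

**Algorithm 1: LocalScreening.** Set $p=m^{-\beta}$ and $\tilde\kappa=m^{-3s}$, and let $k_*$ be the constant of Theorem 1. Treat each instance $i$ separately as follows.

1. Put $z_j=n^{1/d}(x_j-x_i)$ for $j\ne i$. Flip all labels, including $y_i$, if $-1$ is the majority in $Q_{4m}$.
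2. *(Balance check.)* For every scale $L\in[2m,n^{1/d}/m]$, check that all $(L,k_L)$-cells are $p$-balanced. Here $k_L$ is the least power of two that is at least $\min\{\sqrt L,(m\log n)^{1/\tau}\}$.
3. *(Local problem.)* Using only the points in $Q_{4m}$, find a minimizer $\tilde a$ of
$$\sum_{j,l}a_ja_ly_jy_lG_{\tilde\kappa}(z_j-z_l)\quad\text{s.t.}\quad a_j\in[0,1],\ \ a_j=1\text{ if }y_j=-1.\tag{3}$$
Put $\tilde g=\sum_j\tilde a_jy_jG_{\tilde\kappa}(\cdot-z_j)$.
4. *(Elbow check.)* For every scale $L\in[m^{\beta/(2s)},m]$, check that each $(L,k_*)$-cell $q$ satisfies
$$\sum_{z_j\in q}\min\{\tilde a_j,1-\tilde a_j\}\ge p|q|.\tag{4}$$
5. Put $i$ in $\tilde{\mathcal R}$ if $y_i=+1$ and $\tilde g(0)>p$. Put $i$ in $\tilde{\mathcal S}$ if $y_i=-1$ or $\tilde g(0)<-p$.

As soon as a check fails, or if step 5 gives no verdict, put $i$ in the undecided set $\tilde{\mathcal Z}$.

**Theorem 1.** *There are powers of two $k_*$ and $m_0$, depending only on $d$ and $s$, such that the following holds for $m\ge m_0$ and every training set with $n\ge m^{4sd}$. For all $(C,\gamma)\in\mathcal H_m$, with or without bias, every member of $\tilde{\mathcal R}$ is a non-SV and every member of $\tilde{\mathcal S}$ is an SV. The members of $\tilde{\mathcal R}$ have margins at most $1+m^{4s}Cn^{1-2s/d}$.*

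The proof is in Supplements A and B.

**Cost.** Fix $m$. Step 2 makes $\mathrm{polylog}\,n$ box-counting queries, each answered in $\mathrm{polylog}\,n$ time by a range tree built once. If the check passes, (3) has at most $(8m)^d/p$ variables, a number independent of $n$. The total cost is $n\,\mathrm{polylog}\,n$ arithmetic operations and $O(n)$ kernel evaluations.

**Interpretation.** Problem (3) is a form of kernel mean matching (Huang et al., 2007): the local majority is reweighted to imitate the local minority. The balance check guarantees that the influence of distant data decays from the global scale down to the window. An instance with $0<\tilde a_j<1$ lies at the elbow of the hinge loss and resists perturbations in both directions. The elbow check guarantees enough such instances for the decay to continue down to $x_i$.

## 4. Screening the Entire Path

Suppose now that the instances are i.i.d., with $\Pr(x\in U,y=\pm1)=\int_U\rho_\pm$.

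**Assumption (N).** For almost every $x$ under the input distribution, $\rho_+$ and $\rho_-$ are continuous at $x$, and their values at $x$ are positive and different.

For example, any two distinct nondegenerate Gaussian classes satisfy (N).

**Theorem 2.** *Under (N),*

$$\lim_{m\to\infty}\limsup_{n\to\infty}\frac{\mathbb E|\tilde{\mathcal Z}|}n=0,\qquad \liminf_{m\to\infty}\liminf_{n\to\infty}\frac{\mathbb E|\tilde{\mathcal R}|}n>0.$$

The proof is in Supplement C. Given $\varepsilon>0$, we can thus fix $m$ and delete $\tilde{\mathcal R}$ once. For large $n$, every model in $\mathcal H_m$ is then trained on its own SVs and, in expectation, at most $\varepsilon n$ other instances. No safe rule can discard an SV, so this is optimal up to $\varepsilon n$. The second limit shows that a positive fraction of the data is removed.

**Corollary 3.** *Assume (N). Let $nC_n^-\to\infty$ and $C_n^+=o(n^{2s/d-1})$, and fix $0<\gamma^-\le\gamma^+$. Outside a set of expected size $o(n)$, each instance has the same status, SV or non-SV, for all $C\in[C_n^-,C_n^+]$, all $\gamma\in[\gamma^-,\gamma^+]$ and both treatments of the bias.*

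*Proof.* For each large $m$, these hyperparameters lie in $\mathcal H_m$ once $n$ is large. Only members of $\tilde{\mathcal Z}$ can then change status. ∎

Every fixed interval of $C$ is covered. The lower end of the range has the correct order: without bias, all instances are SVs when $Cn<1/K(0)$.

## 5. Comparison with Ball and Dome Rules

Consider (1) without bias. Let $f^*$ be the solution and $\phi_i=y_iK_\gamma(x_i,\cdot)$. In this section, norms and inner products are those of the RKHS, so $\|\phi_i\|^2=K(0)$.

A ball with center $f_0$ and radius $r$ that contains $f^*$ discards $i$ when $\langle f_0,\phi_i\rangle-r\|\phi_i\|>1$. The dome rule of Ogawa et al. (2013), built from $f^*$ and a feasible solution $\hat f$, discards $i$ when

$$\langle f^*,\phi_i\rangle-r\sqrt{K(0)-\langle f^*/\|f^*\|,\phi_i\rangle^2}>1,\qquad r^2=\|\hat f\|^2-\|f^*\|^2.$$

**Proposition 4.** *Assume (N), fix $\gamma$, and let $1/n\ll C_n\ll n^{2s/d-1}$ and $r_n\gg C_nn^{1-2s/d}$. At $C_n$, any such ball or dome with $r\ge r_n$ discards $o(n)$ instances in expectation.*

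*Proof.* Discarded instances lie in $\tilde{\mathcal R}\cup\tilde{\mathcal Z}$. Put $e=(f_0-f^*)/r$ for a ball and $e=f^*/\|f^*\|$ for a dome, so $\|e\|\le1$. For fixed $m$, the members of $\tilde{\mathcal R}$ have margins $1+o(r_n)$ by Theorem 1. A discarded member therefore satisfies $\langle e,\phi_i\rangle\ge\sqrt{K(0)}-o(1)$, so $\phi_i$ is within $o(1)$ of $\sqrt{K(0)}\,e$.

The inputs of these instances thus lie in a set of diameter $o(1)$. By the uniform law of large numbers for balls, their expected number is $o(n)$. Now let $m\to\infty$ and apply Theorem 2. ∎

For example, the ball of Wang et al. (2014) built at $C'<C$ has radius at least $(1-C'/C)/(2\sqrt{K(0)})$ whenever it discards anything. With the Laplace kernel and fixed $C$, it therefore discards $o(n)$ non-SVs whenever $1-C'/C\gg n^{-1/d}$.

## 6. Conclusions and Discussions

For Matérn kernels under (N), the status of almost every instance is settled by its neighborhood, and one computation certifies it throughout $\mathcal H_m$. This answers the questions of Ogawa et al. (2013) on kernels and bias for this family.

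Our proof requires a very large $m$ and gives no convergence rate, and we make no claim about practical running times. The rule does not separate free SVs from bounded ones. Gaussian kernels and $d=1$ are not covered. On data with noise-free regions the rule remains safe, but Theorem 2 does not apply.

## Supplement A. Decay Across Scales

The method combines energy estimates with nonlocal tails (Di Castro et al., 2016), the energy method for dead cores (Antontsev et al., 2002), and iteration over scales as in homogenization (Avellaneda & Lin, 1987). The estimates we need are proved here. Constants $c,c_1,\dots$ and those implied by $\lesssim$ depend only on $d$ and $s$.

**Notation.** Fix a smooth $\chi$ with $0\le\chi\le1$, equal to 1 on $Q_1$ and supported in the interior of $Q_{3/2}$. Put $\psi=\chi(\cdot/2)$. For $u\in H^s_{\rm loc}$, define

$$u_L=L^{-2s}u(L\,\cdot),\qquad N_u(L)=\|\chi u_L\|_s,\qquad T_u(L)=\sum_{l\ge0}N_u(2^lL).$$

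We consider only functions with $T_u(1)<\infty$. Since $H^s$ embeds in the Hölder space $C^\tau$,

$$\sup_{Q_L}|u|\lesssim L^{2s}N_u(L),\qquad\int_{\mathbb R^d\setminus Q_L}\frac{|u(z)|}{|z|^{d+2s}}\,dz\lesssim T_u(L).\tag{5}$$

Let $A_\kappa=(\kappa^2-\Delta)^s$ for $\kappa\ge0$. Then $A_{\kappa L}u_L=(A_\kappa u)(L\,\cdot)$, and $A_\kappa G_\kappa=\delta_0$ for $\kappa>0$.

A symbol of order $t>-d$ has a convolution kernel that is $O(|z|^{-d-t})$ off the origin (Stein, 1993, Ch. VI, §4). By scaling, the kernel of $A_\kappa$ is $O(|z|^{-d-2s})$ uniformly in $\kappa$. Hence $A_\kappa u$ is defined by duality, and (5) gives

$$\sup_{Q_{3/2}}\big|A_{\kappa L}((1-\psi)u_L)\big|\lesssim T_u(2L).\tag{6}$$

**Lemma 5.** *Let $\kappa L\le1$, $p>0$, $D\ge0$ and $\varphi=\chi^2u_L$. Suppose that $p\ge c_1T_u(2L)$ and*

$$\langle A_{\kappa L}u_L,\varphi\rangle\le-p\|\varphi\|_{L^1}+DN_u(L).\tag{7}$$

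*Then $N_u(L)\le c_1D+c_1\big(N_u(2L)/p\big)^{1/(2s)}N_u(2L)$.*

*Proof.* Write $A=A_{\kappa L}$, $N=N_u(2L)$, $w=\psi u_L$ and $v=\chi u_L=\chi w$. Then $\|w\|_s\lesssim N$.

Let $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. By the mean value theorem and Peetre's inequality, the symbol $\sigma$ of $A$ satisfies

$$|\sigma(\xi)-\sigma(\zeta)|\lesssim\langle\xi-\zeta\rangle^{2s}\langle\xi\rangle^{s-1}\langle\zeta\rangle^s.$$

Since $\hat\chi$ decays rapidly, Young's inequality gives $|\langle A(\chi w)-\chi Aw,v\rangle|\lesssim N\|v\|_{s-1}$. Together with (6), this yields

$$\langle Av,v\rangle\le\langle Au_L,\varphi\rangle+cT_u(2L)\|\varphi\|_{L^1}+cN\|v\|_{s-1}.$$

Also $\|v\|_s^2\lesssim\langle Av,v\rangle+\|v\|_0^2$ and $\|v\|_0^2\lesssim N\|v\|_{s-1}$. Put $E^2=\|v\|_s^2+p\|\varphi\|_{L^1}$. For large $c_1$, (7) gives

$$E^2\lesssim DE+N\|v\|_{s-1}.$$

Finally, $\|v\|_0^2\le\|\varphi\|_{L^1}\sup_{Q_2}|u_L|\lesssim E^2N/p$. By interpolation,

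$$\|v\|_{s-1}\le\|v\|_s^{1-1/s}\|v\|_0^{1/s}\lesssim E(N/p)^{1/(2s)}.$$

Substitute this and divide by $E$. ∎

For a locally finite labeled point set and weights $a_j\in[0,1]$, write $\nu_a=\sum_ja_jy_j\delta_{z_j}$. Call $(g,a)$ *complementary* in $U$ if the points of $U$ satisfy these conditions:

- For $y_j=+1$: $g(z_j)>0$ implies $a_j=0$, and $g(z_j)<0$ implies $a_j=1$.
- For $y_j=-1$: $g(z_j)>0$ implies $a_j=1$.

Call it *saturated* if, in addition, all negative points of $U$ have $a_j=1$. Equations in a cube are understood in its interior.

Put $\ell_j(t)=[-t]_+$ for positive points and $\ell_j(t)=t$ for negative points. Complementarity gives $a_jy_jt\le-\ell_j(t)$ whenever $t$ is a nonnegative multiple of $g(z_j)$.

In a $p$-balanced cell $q$, we have $\sum_{z_j\in q}\ell_j(t)\ge p|q||t|$ for every $t$. Suppose that all $(L,k)$-cells are $p$-balanced. Take $t=\varphi(z/L)$, average over $z\in q$, and sum over cells. Each $\ell_j$ is 1-Lipschitz and each cell has at most $|q|/p$ points, so

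$$L^{-d}\sum_{z_j\in Q_{2L}}\ell_j(\varphi(z_j/L))\ge p\|\varphi\|_{L^1(Q_2)}-c\,p^{-1}k^{-\tau}\|\varphi\|_{C^\tau(Q_2)}.\tag{8}$$

**Lemma 6.** *Let $(g,a)$ be complementary in $Q_{2L_1}$ and satisfy $A_\kappa g=\nu_a+\lambda$ there, where $\lambda$ is a constant and $\kappa L_1\le1$. Suppose that all $(L,k_L)$-cells are $p$-balanced for the scales $L\in[L_0,L_1]$, where the $k_L$ are any positive integers. Put*

$$B=T_g(2L_1)+|\lambda|+p^{-1}\sum_{L_0\le L\le L_1}k_L^{-\tau}.$$

*If $c_2B\le p$, then $T_g(L_0)\le c_2B$.*

*Proof.* For $\varphi=\chi^2g_L$,

$$\langle A_{\kappa L}g_L,\varphi\rangle=L^{-d}\sum_ja_jy_j\varphi(z_j/L)+\lambda\int\varphi.$$

By (8) and $|\lambda|\le p/2$, inequality (7) holds with $p/2$ and $D_L=cp^{-1}k_L^{-\tau}$. Lemma 5 then gives a constant $c'>0$ such that

$$T_g(2L)\le c'p\quad\Longrightarrow\quad N_g(L)\le c_1D_L+\tfrac12N_g(2L).$$

If the right-hand inequality holds at all scales from $L$ to $L_1$, summing gives

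$$T_g(L)\le2T_g(2L_1)+2c_1\sum_{L'}D_{L'}\le c''B.$$

Choose $c_2\ge\max\{2,c'',c''/c'\}$. Then $T_g(L)\le c'p$, and downward induction reaches $L_0$. ∎

**Lemma 7.** *There are constants $c_3$ and $k_*$, the latter a power of two, with the following property. Let $(g,a)$ and $(\tilde g,\tilde a)$ be saturated in $Q_{2L_1}$ for the same points. Suppose that $u=g-\tilde g$ satisfies $A_\kappa u=\nu_a-\nu_{\tilde a}+\mu$ there, with $\kappa L_1\le1$. Suppose that, for every scale $L\in[L_0,L_1]$, all $(L,k_*)$-cells satisfy (4), and*

$$|\langle\mu(L\,\cdot),\varphi\rangle|\le e\|\varphi\|_s\quad\text{for all }\varphi\text{ supported in }Q_{3/2}.\tag{9}$$

*If $B:=c_3(T_u(2L_1)+e)(L_1/L_0)^\beta\le p$, then $T_u(L_0)\le B$.*

*Proof.* At every point of $Q_{2L_1}$,

$$(a_j-\tilde a_j)y_ju(z_j)\le-\min\{\tilde a_j,1-\tilde a_j\}\,|u(z_j)|.$$

For a negative point, both sides vanish. For a positive point there are three cases.

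- If $0<\tilde a_j<1$, then $\tilde g(z_j)=0$, and the claim follows from complementarity of $g$.
- If $\tilde a_j=0<a_j$, then $g(z_j)\le0\le\tilde g(z_j)$.
- If $\tilde a_j=1>a_j$, then $\tilde g(z_j)\le0\le g(z_j)$.

Let $\varphi=\chi^2u_L$ and $0<p'\le p$. Bound $|\varphi|$ below by its infimum on each rescaled cell, and use (4) and Hölder continuity. This gives (7) with $p'$ in place of $p$ and $D=c(p'k_*^{-\tau}+e)$.

Put $t(L)=T_u(L)+Re$, where $R\ge\max\{1,c_1\}$ is a constant, and take $p'=Rt(2L)$. We may assume $p'>0$, since otherwise $u=0$. As long as $p'\le p$, Lemma 5 gives

$$N_u(L)\le c\big(Rk_*^{-\tau}+R^{-1}+R^{-1/(2s)}\big)t(2L).$$

Choose $R$ and then $k_*$ so that the coefficient is at most $2^\beta-1$. Then $t(L)\le2^\beta t(2L)$. With $c_3=2R^2$, downward induction shows that $p'\le B\le p$ at every step and that $t(L_0)\le B$. ∎

**Lemma 8.** *The pair $(\tilde g,\tilde a)$ from (3) is saturated in $Q_{4m}$. Suppose that all $(2m,k)$-cells are $p$-balanced and $D:=p^{-1}k^{-\tau}\le p/c_4$. Then $T_{\tilde g(z+\cdot)}(2m)\lesssim D$ for all $z\in Q_{2m}$.*

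*Proof.* The first claim is the optimality condition of (3).

Let $L=2m$ and $U=\tilde g_L\in H^s$. Write $|U|_s$ for the homogeneous seminorm, and put $X=|U|_s+\|U\|_{L^1(Q_2)}$. We first show that

$$\|\chi\,U(z'+R\,\cdot)\|_s\lesssim R^{\lceil s\rceil}X\qquad(z'\in Q_1,\ R\ge1).\tag{10}$$

Split $U=U_0+U_1$ into frequencies $|\xi|\le1$ and $|\xi|>1$. Since $\|U_1\|_s\lesssim X$, the contribution of $U_1$ is $\lesssim R^{s-d/2}X$.

Let $l=\lfloor s-d/2\rfloor+1$, so $l\le s$. By Cauchy–Schwarz in frequency, all derivatives of $U_0$ of order at least $l$ are bounded by $cX$. The Taylor polynomial of $U_0$ of degree $l-1$ at the origin therefore has $L^1(Q_2)$ norm $\lesssim X$, and so has coefficients $\lesssim X$. It follows that the derivatives of order $j$ of $U_0(z'+R\,\cdot)$ are $\lesssim R^{\max(j,l)}X$ on $Q_2$. This proves (10).

In particular, $\|U\|_{C^\tau(Q_2)}\lesssim X$. By (8),

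$$|U|_s^2\le\langle A_{\tilde\kappa L}U,U\rangle=L^{-d}\sum_j\tilde a_jy_jU(z_j/L)\le-p\|U\|_{L^1(Q_2)}+cDX.$$

For large $c_4$, this gives $|U|_s\lesssim D$ and $\|U\|_{L^1(Q_2)}\lesssim D^2/p\lesssim D$. Multiply (10) by $R^{-2s}$ and sum over powers of two $R$. The sum converges because $\lceil s\rceil<2s$. ∎

## Supplement B. Proof of Theorem 1

Fix an instance $i$ that passes both checks. Flipping all labels changes neither margins nor dual solutions. Let $(C,\gamma)\in\mathcal H_m$, and let $(f,b)$ and $\alpha$ be any optima without $i$. Put

$$\Lambda=Cn,\qquad\kappa=\gamma n^{-1/d}\le m^{-3s},\qquad M=\frac1{C\kappa^{2s-d}}\ge m^{16s},$$

$$a=\alpha/C,\qquad g(z)=M\big(f(x_i+n^{-1/d}z)+b-1\big).$$

By (2), $(g,a)$ is complementary everywhere. Since $M\kappa^{2s}=\gamma^d/\Lambda$, we have $A_\kappa g=\nu_a+\lambda$ with $\lambda=\gamma^d(b-1)/\Lambda$.

**The largest scale.** Comparison with the zero classifier gives $\|f(\cdot/\gamma)\|_s^2\le2\Lambda$. Both labels occur, so optimality gives $|b|\le1+\sup|f|\lesssim\sqrt\Lambda$. With $r=\kappa L$, dilation yields

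$$N_g(L)\lesssim\gamma^d\Lambda^{-1/2}r^{-2s}\big(r^{-d/2}+r^{s-d/2}\big).$$

Let $L_1$ be the largest scale not exceeding $n^{1/d}/m$. Then $\kappa L_1\le1$ and $2\kappa L_1\ge m^{-2}$. Summing over scales gives

$$T_g(2L_1)+|\lambda|\lesssim m^{d-9s+4s+d}\le m^{-s}.$$

**Down to the window.** The scales of step 2 satisfy $\sum_Lk_L^{-\tau}\lesssim m^{-\tau/2}+1/m\lesssim m^{-5\beta}$. For large $m$, Lemmas 6 and 8 apply with $p=m^{-\beta}$ and give

$$T_g(2m)+T_{\tilde g}(2m)\lesssim m^{-4\beta}.\tag{11}$$

By (5), $|g|\le m^{2s}<M$ on $Q_{2m}$. Thus $f+b>0$ on the corresponding window, and (2) shows that $(g,a)$ is saturated in $Q_{2m}$. If $y_i=-1$, its margin is negative, so $i$ is an SV by the leave-one-out test.

**Inside the window.** The function $u=g-\tilde g$ satisfies the equation of Lemma 7 with

$$\mu=\lambda+(A_{\tilde\kappa}-A_\kappa)\tilde g.$$

To bound $\mu$, put $h=\chi(\cdot/4m)\tilde g$. By (6) at scale $2m$, both operators map $\tilde g-h$ to functions bounded by $cT_{\tilde g}(2m)$ on $Q_{2m}$.

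For $1\le L\le m$, dilation gives $\|h_L\|_s\lesssim m^{2s+d/2}T_{\tilde g}(2m)$. The symbols of $A_{\tilde\kappa L}$ and $A_{\kappa L}$ differ by at most $cm^{2-6s}\langle\xi\rangle^{2s}$. Hence $\|(A_{\tilde\kappa L}-A_{\kappa L})h_L\|_{-s}\lesssim T_{\tilde g}(2m)$. So (9) holds with $e\lesssim m^{-4\beta}$.

Apply Lemma 7 from scale $m$ down to the smallest scale $L_0$ of step 4. By (11), $B\lesssim m^{-3\beta}$, which is below $p$ for large $m$. Therefore

$$|g(0)-\tilde g(0)|\lesssim L_0^{2s}m^{-3\beta}\lesssim m^{-2\beta}.$$

For large $m_0$, this difference is less than $p$. If $y_i=+1$, the margin of $i$ is $1+g(0)/M$, and $g(0)$ has the sign of $\tilde g(0)$ whenever $|\tilde g(0)|>p$. The leave-one-out test proves both verdicts. The margin bound follows from $|g(0)|/M\le m^{4s}Cn^{1-2s/d}$. ∎

## Supplement C. Proof of Theorem 2

The main task is to show that the elbow check passes. We find a finite pattern that forces a fractional weight at its center, and then show that it occurs with positive density.

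**The pattern.** For a positive integer $w$, place negative points on $\mathbb Z\times(\mathbb Z/w)^{d-1}$ and positive points on $(\mathbb Z\pm\frac14)\times(\mathbb Z/w)^{d-1}$. Let $a^\circ$ give weight 1 to the former and $\frac12$ to the latter. With $e_1$ the first coordinate vector, define

$$F(z)=\sum_{0\ne l\in\mathbb Z\times(w\mathbb Z)^{d-1}}\frac{\cos(\pi l_1/2)-1}{|l|^{2s}}e^{2\pi\mathrm i\,l\cdot z},\qquad g^\circ=\frac{w^{d-1}}{(2\pi)^{2s}}\big(F-F(e_1/4)\big).$$

Then $g^\circ\in H^s_{\rm loc}$ and $A_0g^\circ=\nu_{a^\circ}$. By evenness and periodicity, $g^\circ$ vanishes at all positive points. As $w\to\infty$,

$$F(e_1/2)-F(e_1/4)\longrightarrow2(1-4^{1-s})\sum_{l\ge1\text{ odd}}l^{-2s}>0.$$

Fix $w$ for which this difference is positive. Translate the pattern and $g^\circ$ so that no point has an integer coordinate. Call the resulting pattern $\Gamma$, and fix $z^\circ$ with $g^\circ(z^\circ)>0$. Periodicity gives $T_{g^\circ}(L)\lesssim L^{-s}$.

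A configuration *$\varepsilon$-matches* $\Gamma$ in $Q_{2J}$ if its restriction to $Q_{2J}$ arises from $\Gamma\cap Q_{2J}$ by moving each point less than $\varepsilon$ within its unit grid cube.

**Lemma 9.** *For every $B_0>0$ and every sufficiently large scale $J$, there is $\varepsilon\in(0,1/J)$ with the following property. Suppose that a configuration $\varepsilon$-matches $\Gamma$ in $Q_{2J}$. Let $(g,a)$ be saturated with $A_\kappa g=\nu_a$ there, where $\kappa\le\varepsilon$ and $T_g(2J)\le B_0J^{-\tau/2}$. Then $g(z^\circ)>0$, and some point of $[0,1)^d$ has weight in $[\frac14,\frac34]$.*

*Proof.* Subtract small multiples of fixed disjoint smooth bumps from $g^\circ$, to obtain a function $g'$ that vanishes at the moved positive points. Then $(g',a^\circ)$ is saturated in $Q_{2J}$ for the moved points.

For fixed $J$, as $\varepsilon\to0$, the correction tends to zero in $H^s$. The moved point masses converge to the original ones in $H^{-s}$. The Fourier series shows that $(A_\kappa-A_0)g^\circ\to0$ in $H^{-s}_{\rm loc}$. Hence, for small $\varepsilon$, the residual $\mu=\nu_{a^\circ}-A_\kappa g'$ satisfies (9) at all scales up to $J$ with $e=J^{-1}$, and $T_{g'}(2J)\lesssim J^{-1}$.

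Fix a scale $L_0\ge k_*$ with $z^\circ\in Q_{L_0}$. For $L\in[L_0,J]$, the $(L,k_*)$-cells are unions of unit grid cubes, so $a^\circ$ satisfies (4) with $p=1$. For $u=g-g'$, Lemma 7 gives

$$T_u(L_0)\lesssim(B_0+1)J^{\beta-\tau/2},$$

which tends to zero as $J\to\infty$. By (5), $g(z^\circ)>0$ for large $J$.

Finally, take a fixed smooth bump $\varphi$, supported in $(0,1)^d$, that equals 1 near one positive point $z_j$ and vanishes near all other points. Then $a_j-\frac12=\int uA_\kappa\varphi-\langle\mu,\varphi\rangle$. This also tends to zero, by (5) and (9). ∎

**Lemma 10.** *Let the positive and negative points be independent Poisson processes with constant intensities $\rho_+>\rho_->0$. Let $\tilde g_m$ be the function obtained from (3). Almost surely, the elbow check passes for all large $m$, and $\tilde g_m(0)$ converges to a nonzero limit. The limit is positive with positive probability.*

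*Proof.* Here $k_L$ is the least power of two that is at least $\sqrt L$, and constants may also depend on $\rho_\pm$. Fix

$$0<p_0<\tfrac12\min\Big\{\rho_-,\ \rho_+-\rho_-,\ \frac1{\rho_++\rho_-},\ \frac1{3w^{d-1}}\Big\}.$$

By Chernoff bounds, a set of volume $V$ fails to be $p_0$-balanced with probability at most $3e^{-cV}$. There are $O(L^{d/2})$ cells at scale $L$, each of volume at least $L^{d/2}$. By Borel–Cantelli, almost surely all $(L,k_L)$-cells are $p_0$-balanced for all large $L$. For all large $m$, Lemmas 8 and 6 then give

$$T_{\tilde g_m(z+\cdot)}(2m)\lesssim m^{-\tau/2}\quad(z\in Q_{2m}),\qquad T_{\tilde g_m}(L)\lesssim L^{-\tau/2}\quad(L_*\le L\le m),\tag{12}$$

where $L_*$ is random but independent of $m$.

*Step 1: the elbow check.* Call $z\in\mathbb Z^d$ a *site* if the configuration translated by $-z$ has two properties:

1. It $\varepsilon$-matches $\Gamma$ in $Q_{2J}$.
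2. The set $q\setminus Q_{2J}$ is $p_0$-balanced for every $(L,k_L)$-cell $q$ with $L\ge2J$.

These events are independent, and the first has positive probability. The cells are dyadic cubes, so $q\setminus Q_{2J}$ is empty or has volume at least $|q|/2$. A union bound shows that the second event has positive probability for large $J$. Let $\pi_0>0$ be the probability of being a site.

Around a site, all cells of scale at least $2J$ are $p_0$-balanced, because each unit cube of the pattern is. Fix $J$ large and then $\varepsilon$ small. Lemmas 6 and 9 give the following implication.

> (∗) Let $z$ be a site, $L_1\ge2J$ and $\kappa\le\min\{\varepsilon,1/L_1\}$. Suppose that $(g,a)$ is saturated with $A_\kappa g=\nu_a$ in $z+Q_{2L_1}$, and $T_{g(z+\cdot)}(2L_1)\le J^{-\tau/2}$. Then $g(z+z^\circ)>0$, and some point of $z+[0,1)^d$ has weight in $[\frac14,\frac34]$.

By the multiparameter ergodic theorem (Krengel, 1985, Ch. 6), the density of sites in the dilates of any box with a corner at the origin tends almost surely to $\pi_0$. An $(L,k_*)$-cell is a signed combination of such boxes. Thus, for all large $L$, each such cell $q$ contains at least $\pi_0|q|/2$ sites.

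For large $m$, (12) allows us to apply (∗) to $\tilde g_m$, with $L_1=m$, at all sites in $Q_{2m}$. Hence (4) holds with $\pi_0/8$ in place of $p$ at all scales of step 4 of the algorithm. Since $m^{-\beta}\to0$, the elbow check eventually passes.

*Step 2: convergence.* Call $(g,a)$ an *entire solution* if it is saturated in $\mathbb R^d$, $A_0g=\nu_a$, and $T_g(L)=O(L^{-\tau/2})$. This notion is translation invariant, since $N_{g(z+\cdot)}(L)\lesssim N_g(2L)$ for $L\ge2|z|$.

By (12), every subsequence of $\tilde g_m$ has a further subsequence that converges weakly in $H^s_{\rm loc}$ and locally uniformly, with all weights converging. Saturation and the bound on $T$ pass to the limit. For a test function $\varphi$, we have $A_{\tilde\kappa}\varphi\to A_0\varphi$ pointwise, with a uniform bound $O((1+|z|)^{-d-2s})$. The tails are uniformly small by (5) and (12). So the equation also passes to the limit, and the limit is an entire solution.

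For any entire solution, (∗) applies at every site on taking $L_1$ large. Its weights therefore satisfy (4) with $p=\pi_0/8$ at all scales above some $L_0$. If $u$ is the difference of two entire solutions, Lemma 7 with $\kappa=e=0$ gives $T_u(L_0)=O(L_1^{\beta-\tau/2})$ for all large $L_1$. Hence $u=0$.

Thus, almost surely, there is exactly one entire solution $g$, and $\tilde g_m\to g$ locally uniformly. By uniqueness and stationarity of the Poisson processes, the law of $g(z)$ does not depend on $z$. In particular, (∗) gives

$$\Pr(g(0)>0)=\Pr(g(z^\circ)>0)\ge\pi_0.$$

*Step 3: the limit is nonzero.* Let $\partial$ be any partial derivative of a fixed order $l>2s$. The kernel bound of Supplement A gives $|\partial G_\kappa(z)|\lesssim|z|^{2s-d-l}$, uniformly in $\kappa$. This bound is almost surely summable over the distant points.

As $\kappa\to0$, the Fourier transforms show that $\partial G_\kappa\to\partial\Phi$ as distributions. Here $\Phi$ is the fundamental solution of $A_0$, a multiple of $|z|^{2s-d}$ or of $|z|^{2s-d}\log|z|$. Consequently, away from the points,

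$$\partial g=\sum_ja_jy_j\,\partial\Phi(\cdot-z_j).$$

Off the origin, $\partial\Phi$ is real analytic and homogeneous of degree $2s-d-l<-d$. It extends holomorphically, with the same decay, to a cone $|\mathrm{Im}\,z|<c|\mathrm{Re}\,z|$. The series is therefore real analytic on the complement of the points, and so is $g$.

This complement is connected because $d\ge2$. Moreover $g\not\equiv0$, since $\nu_a\ne0$. The zero set of $g$ thus has Lebesgue measure zero. Fubini's theorem and stationarity give $\Pr(g(0)=0)=0$. ∎

**Proof of Theorem 2.** Condition on $x_1=x$, where $x$ is a point at which (N) holds. By symmetry, assume $\rho_+(x)>\rho_-(x)$. The rescaled points $z_j$ have intensities $(1-1/n)\rho_\pm(x+n^{-1/d}z)$.

The balance check examines only inputs within distance $O(1/m)$ of $x$. For large $m$, continuity and Chernoff bounds show that it fails, or that the labels are flipped, with probability at most

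$$c_x\sum_{L\ge2m}L^{d/2}\exp(-L^{d/2}/c_x).$$

This bound is uniform in $n\ge m^{4sd}$ and tends to zero as $m\to\infty$.

The elbow check and $\tilde g(0)$ depend only on $m$ and the labeled points in $Q_{4m}$. For fixed $m$, the law of these points converges in total variation, as $n\to\infty$, to that of Poisson processes with intensities $\rho_\pm(x)$. Since the threshold $m^{-\beta}$ tends to zero, Lemma 10 gives

$$\lim_{m\to\infty}\limsup_{n\to\infty}\Pr(1\in\tilde{\mathcal Z}\mid x_1=x)=0.$$

Given $x_1=x$, the label $y_1$ is independent of the other instances and equals $+1$ with probability above $\frac12$. Hence

$$\liminf_{m\to\infty}\liminf_{n\to\infty}\Pr(1\in\tilde{\mathcal R}\mid x_1=x)\ge\tfrac12\Pr(g(0)>0)>0.$$

Integrate over $x$, using Fatou's lemma and its reverse form for bounded functions. Exchangeability of the instances gives both claims. ∎
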